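\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\Large The Sizes of Steals in Randomized Work Stealing,\\ and False Sharing without Limited Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large the tasks stolen under randomized work stealing (RWS) are. Earlier cache analyses count the steals and then take them to be as large as their number permits.

First, for any series-parallel computation, we bound the number of disjoint large tasks that undergo a steal in terms of a coarsened critical path.

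We use this to analyze false sharing for a class of race-free, in-place divide and conquer algorithms, whose subproblems occupy contiguous memory and whose sequential execution is not memory bound. For fixed block size, miss time and steal time, the expected cost of false sharing on $p$ processors is $O(pT_\infty\log n)$, where $T_\infty$ is the span. These algorithms may write a variable polynomially many times, and they need neither the limited access nor the top-dominance condition of Cole and Ramachandran.

Finally, for in-place depth $n$ matrix multiply in bit interleaved format, with cache size $M$ and block size $B$, we show that the expected cost of cache and block misses is
$\Theta\big(n^3/(B\sqrt M)+n^2\sqrt p/B\big)$.
This holds when a miss takes time at most $B\sqrt M$ and $n/\sqrt p$ exceeds a fixed polynomial in $B$, $\log n$, the miss time and the steal time. The lower bound also assumes that steal attempts are atomic and all take comparable time. The best previous second term was $p^{1/3}n^{7/3}/B$, even without false sharing.
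\end{abstract}

\section{Introduction}

Under randomized work stealing (RWS), a processor that runs out of work takes a task from the queue of a randomly chosen processor. A computation with span $T_\infty$ undergoes $O(pT_\infty)$ steals on $p$ processors in expectation~\cite{BL99,ABP01}, and the known bounds on its cache cost start from this count. Acar, Blelloch and Blumofe~\cite{ABB02} charge each steal for refilling a cache. Frigo and Strumpen~\cite{FS06} observed that small steals cost less. Cole and Ramachandran extended this to more algorithms, to execution stacks and to other schedulers~\cite{CR11,CR12,CR17}.

These analyses bound the number $S$ of steals and then suppose the worst about their sizes. For the in-place, depth $n$ matrix multiply algorithm (MM), the resulting overhead is $S^{1/3}n^2/B$, which is $p^{1/3}n^{7/3}/B$ at $S=pn$. Gu, Napier and Sun~\cite{GNS22} obtain better bounds for recursions whose work lies in subroutines of low span, by applying the bound of~\cite{FS06} to each subroutine separately. This does not help with MM, which calls only itself.

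False sharing, in which processors compete for a block although they use different words in it, was brought into the analysis of RWS in~\cite{CR11}. There, two restrictions help to keep the false sharing cost of a steal at $O(B)$, whatever its size. Each writable variable is accessed $O(1)$ times (\emph{limited access}), and each recursive call declares enough local space (\emph{top-dominance}). In-place recursive algorithms such as MM violate both. Accordingly, \cite{CR11} adds local arrays to MM, and gives no bound on the block delay of the original algorithm.

In both cases the missing information is the same: \emph{how many of the steals are large?} We have not found this question in the literature. The priority scheduler of~\cite{CR11b} controls the sizes of steals by design, and~\cite{LSS16} bounds the total number of steals when an adversary chooses the victims, but neither describes what RWS does.

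We show that most steal attempts fall into a few short intervals of time, and that a short interval has room for only $O(p)$ disjoint large tasks. For MM, it follows that $O(pn/m)$ of the $m\times m$ subproblems undergo a steal in expectation, for all but the smallest $m$. This lets us dispense with both restrictions, and it leads to tight bounds for MM.

Our argument follows the critical path of an execution, as in~\cite{BL99,ABP01}, and takes a union bound over paths, as in~\cite{GNS22}. The model of stacks and block misses is based on~\cite{CR11}, and the condition that parallel tasks share $O(1)$ blocks comes from~\cite{CR11,CR11b}.

\section{Computation Model}

A computation is a series-parallel dag $D$. It is a single node, or a sequence of two smaller dags, or a parallel construct $D_g$ made of a \emph{fork} $g$, a left \emph{branch}, a right branch and a \emph{join}. The dags and nodes occurring in this decomposition are the \emph{tasks}. Two tasks are \emph{parallel} if they lie in opposite branches of a fork. Of two disjoint tasks that are not parallel, one precedes the other. A fork $g$ \emph{encloses} everything in $D_g$.

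We write $w(\tau)$ for the number of nodes in task $\tau$, and $T_\infty$ and $T_\infty(g)$ for the numbers of nodes on the longest paths in $D$ and in $D_g$. The \emph{nesting depth} $\Delta$ is the largest number of forks enclosing one node. A node makes $O(1)$ memory accesses. It takes between 1 and $O(1)$ units of time, plus the time for its misses.

There are $p\ge2$ processors, each with a queue. At a fork, a processor puts the right branch at the bottom of its queue and starts the left branch. On finishing the left branch, it takes back the right branch if that is still there. Otherwise, whichever processor finishes its branch last continues with the join, and the other makes steal \emph{attempts} until one succeeds.

An attempt picks another processor uniformly at random and, at that instant, removes the top branch of its queue, if there is one. Every attempt takes time at most $s$. A successful attempt takes time $\Theta(s)$, and the thief then starts the branch. Within these limits and those given below, all durations are set by an adversary, which sees the past but not future random choices.

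A fork is \emph{stolen} if its right branch is. A task is \emph{broken} if it contains a stolen fork. The \emph{kernel} of $D$, or of a stolen branch, is what remains after removing the branches stolen from within it. A task is \emph{live} from the start of its first node to the end of its last. The following facts are standard.

\begin{observation}\label{obs}
(i) The branches on a queue belong to nested forks, with the outermost on top. A processor making an attempt has an empty queue.

(ii) While the right branch of $g$ is on a queue, the owner of the queue is executing the left branch in sequential order, and nothing has been stolen from that branch.

(iii) At most $p$ pairwise disjoint tasks are live at any time.

(iv) The stolen forks in a kernel lie on one path.
\end{observation}
\begin{proof}
Parts (i) and (ii) hold because owners work at the bottom of a queue and thieves at the top. By (ii), each live task has a processor that is executing one of its nodes or stealing one of its branches, which gives (iii). If two stolen forks of a kernel were parallel, the fork separating them would not be stolen, yet its left branch would be broken. This contradicts (ii), and gives (iv).
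\end{proof}

\subsection{Cache and Block Misses}

Each processor has an initially empty LRU cache of $M$ words, organized in blocks of $B$ words. We take $M/B$ to exceed a suitable constant. A write to a block invalidates the copies in all other caches. An access to a block with no valid copy in the cache is a \emph{miss}; this covers both the cache misses and the block misses of~\cite{CR11}.

A write to block $\beta$ is \emph{disruptive} unless the writer has written $\beta$ before and no other processor has accessed $\beta$ since. Only a disruptive write can invalidate a copy. We make no fairness assumption. We require only that whenever a miss on $\beta$ stays pending for longer than $b$ time units, another processor makes a disruptive write to $\beta$ in that period. Here $1\le b\le s$.

The \emph{cost} of a miss is one plus the number of disruptive writes that it waits through, so the miss takes time at most $b$ times its cost. The \emph{memory cost} of an execution is the total cost of its misses.

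The computation $D$ and each stolen branch have their own execution stacks, in blocks that hold nothing else. Each open fork or procedure call has a segment of $\Theta(1)$ words on the stack of its kernel. The nodes of a kernel are executed one at a time, and the processor executing them changes only at the join of a stolen fork. Such a change is a \emph{usurpation}. The arguments of a stolen branch travel with the steal. The branch touches an older stack only when its last node reports to the segment of its fork; we call this a \emph{visit}. All other memory is \emph{data}. It has fixed addresses, with arbitrary alignment to block boundaries.

\subsection{The Main Results}

There are four results.

\medskip\noindent
1. \emph{A bound on large steals} (Theorem~\ref{thm:size}). This applies to every series-parallel dag, with any delays at the nodes. For instance, suppose that nodes and attempts take $O(1)$ time. Let $T_w$ be the span obtained by serializing all parallel constructs with fewer than $w$ nodes, and let $h_w$ be the largest number of remaining forks on a path. Then in any family of disjoint tasks with at least $w$ nodes each, the expected number that are broken is $O(p(h_w+T_w/w+1))$.

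\medskip\noindent
2. \emph{A bound on the number of steals without limited access} (Theorem~\ref{thm:steals}). If the computation is race free, and the two branches of each fork share $O(1)$ written data blocks, then
\[
\Ex[S]=O\Big(pT_\infty\Big(1+\frac bs B\Delta\Big)\Big).
\]
This is within a factor $\Delta$ of the general bound that~\cite{CR11} obtains using limited access and top-dominance.

\medskip\noindent
3. \emph{A bound on the memory cost of in-place recursive algorithms} (Theorem~\ref{thm:main}; the class is given in Definition~\ref{def:class}). For MM in bit interleaved format, if $b\le B\sqrt M$, the expected memory cost is
\[
O\Big(\frac{n^3}{B\sqrt M}+\frac{n^2\sqrt p}{B}+pB^2\rho\, n\Big),
\qquad \rho=s+\Big(bB+\frac{b^2}{B^2}\Big)\log n .
\]
False sharing contributes only to the last term. The middle term improves on the earlier one by a factor $(n/\sqrt p)^{1/3}$. The last term exceeds the block delay of the limited access variant in~\cite{CR11} by a factor that is polynomial in $B$, $b$, $s$ and $\log n$. We have not tried to minimize it.

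\medskip\noindent
4. \emph{A matching lower bound for MM} (Theorem~\ref{thm:lower}). Suppose in addition that $n\ge B^3\rho\sqrt p$ and that unsuccessful attempts also take time $\Theta(s)$. Then the first two terms are tight, against every adversary.

\section{Bounding the Number of Large Steals}\label{sec:size}

Given an execution, its \emph{critical path} $\pi$ is found by walking backward from the last node of $D$, and moving from each join to the predecessor that finished last. Each node of $\pi$ starts as soon as the previous one ends, except where $\pi$ enters the right branch of a fork $g$. There the branch first spends some time on a queue; we call this period the \emph{wait} at $g$. If the branch is stolen, it then spends time at most $s$ in transit. So the running time is partitioned into the executions of the nodes of $\pi$, the waits and the transits.

Fix, in advance of the execution, a set of \emph{heavy} forks such that any fork enclosing a heavy fork is heavy. The other forks are \emph{light}. We use three parameters.

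\begin{definition}
Let $h$ be the largest number of heavy forks on a path of $D$. Let $A$ be the number of attempts made during the waits at heavy forks of $\pi$. Let $\Lambda$ be the running time minus the total length of these waits.
\end{definition}

Thus all but $A$ of the attempts are made in at most $h+1$ intervals, of total length $\Lambda$.

\begin{lemma}\label{lem:A}
For each integer $\lambda\ge1$, $\Pr[A>2p(2h+\lambda)]\le e^{-\lambda}$. Hence $\Ex[A]=O(p(h+1))$.
\end{lemma}
\begin{proof}
A light construct contains no heavy fork. So the set $G$ of heavy forks on a path from the first node of $D$ to the last is determined by the turns it takes at heavy forks. There are at most $2^h$ such sets.

Fix one set $G$. An attempt is \emph{exposed} if, when it is made, some queue has the right branch of a fork in $G$ on top. It is a \emph{hit} if it takes such a branch. There are at most $h$ hits. Given the past, an exposed attempt is a hit with probability at least $1/p$. Consequently, if $x$ exposed attempts have produced $y$ hits so far, the quantity $2^{-y}(1-\frac1{2p})^{-x}$ is a supermartingale. The probability of reaching $x$ exposed attempts is therefore at most $2^he^{-x/(2p)}$. Take $x=2p(2h+\lambda)$ and sum over $G$. The total is at most $4^he^{-2h-\lambda}\le e^{-\lambda}$.

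Now let $G$ be the set for the critical path. During the wait at a heavy fork $g$, the top of the queue holding its right branch belongs to a fork enclosing $g$, possibly $g$ itself, by Observation~\ref{obs}(i). That fork is heavy and lies on $\pi$. So all $A$ attempts are exposed for $G$.
\end{proof}

\begin{theorem}\label{thm:size}
Let $\mathcal F$ be a family of pairwise disjoint tasks, each with at least $t$ nodes. In every execution, the number of broken tasks in $\mathcal F$ is at most
\[
A+3p\,(\Lambda/t+2h+2).
\]
Also, the processors together spend time at most $sA+p(\Lambda+(h+1)s)$ on attempts.
\end{theorem}
\begin{proof}
Cut the time axis into windows of length $t$. At most $3p$ members of $\mathcal F$ are live during a window. For at most $p$ are live at each of its ends, by Observation~\ref{obs}(iii), and the $pt$ units of processor time in the window suffice to execute at most $p$ members entirely.

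At most $\Lambda/t+2(h+1)$ windows meet the intervals that make up $\Lambda$, and the steals in each of these windows break at most $3p$ members. Every other window lies inside a wait at a heavy fork. All those windows together contain at most $A$ attempts.

For the second claim, the attempts that a processor begins in an interval of length $\ell$ take total time at most $\ell+s$.
\end{proof}

The theorem is useful because $\Lambda$ can be far smaller than the running time. By Observation~\ref{obs}(ii), the wait at a light fork lasts no longer than one processor needs to execute its left branch.

\begin{corollary}
Suppose that every node and attempt takes $O(1)$ time. In a family of disjoint tasks with at least $w$ nodes each, the expected number that are broken is $O(p(h_w+T_w/w+1))$.
\end{corollary}
\begin{proof}
Let $g$ be heavy if $w(D_g)\ge w$. The left branches of the light forks at which $\pi$ waits are disjoint from one another and from $\pi$, and they lie in light constructs that $\pi$ traverses. Hence $\Lambda=O(T_w)$. Apply Lemma~\ref{lem:A} and Theorem~\ref{thm:size}.
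\end{proof}

\begin{remark}
In~\cite{CR11}, an attempt can also fail because another thief is after the same branch. Our upper bounds allow for this, provided that a branch chosen by an attempt leaves its queue within time $s$. In Lemma~\ref{lem:A}, count only those branches that have not yet been chosen. The remaining attempts made during heavy waits then fall into $h$ further intervals of length $s$. This adds $hs$ to $\Lambda$ and $h$ to the number of intervals, and changes none of the asymptotic bounds.
\end{remark}

\section{Bounding Block Misses}\label{sec:block}

We now bound $\Lambda$ in the presence of false sharing.

\subsection{Algorithmic Constraints}

\begin{property}[Race freedom]\label{p:race}
No data word is written by one node and accessed by a parallel node.
\end{property}

\begin{property}[$O(1)$ block sharing]\label{p:share}
For each fork $g$, there are $O(1)$ data blocks that are written by one branch of $g$ and accessed by the other. We call these the \emph{shared blocks} of $g$.
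\end{property}

Race freedom will take the place of limited access. It implies that the nodes of $D_g$ that write a given word lie on a path, so that $D_g$ writes each word $O(T_\infty(g))$ times. The cost of a steal will therefore grow with its size.

\subsection{Charging Block Misses to Steals}

\begin{definition}
A \emph{stretch} of a task $\tau$ is an initial period of the execution of $\tau$ during which nothing is stolen from within $\tau$. A disruptive write \emph{interferes} with the stretch if it is made by another processor during the stretch, to a block that the stretch accesses or waits for.
\end{definition}

A stretch is executed by one processor, in sequential order. Let $q(\tau)$ be the largest number of misses that $\tau$ can incur when run alone from an empty cache, over all alignments of its stack.

\begin{lemma}\label{lem:stretch}
A stretch of $\tau$ with $x$ interfering writes has memory cost at most $q(\tau)+2x$, and length $O(w(\tau)+b\,q(\tau)+bx)$.
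\end{lemma}
\begin{proof}
Under LRU, an access that would find its block in the cache when $\tau$ is run alone still does so, unless the block was invalidated after its previous use in the stretch. So an interfering write causes at most one further miss. It also adds at most one to the cost of a pending miss.
\end{proof}

\begin{lemma}\label{lem:charge}
Assume Properties~\ref{p:race} and~\ref{p:share}. In any execution, each stolen fork $g$ can be assigned a set $U_g$ of $O(B\,T_\infty(g))$ writes so that the following holds. Any write that interferes with a stretch of a task $\tau$ is in $U_g$ for some stolen fork $g$ enclosing $\tau$.
\end{lemma}
\begin{proof}
Let $U_g$ consist of
\begin{itemize}
\item[(a)] the writes made by $D_g$ to the shared blocks of $g$, and
\item[(b)] the disruptive writes made, while $D_g$ is live, to the $O(1)$ blocks holding the segment of $g$.
\end{itemize}
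By the two properties, (a) contains $O(B\,T_\infty(g))$ writes.

Consider a block $\beta$ in (b). It is accessed only by the kernel containing $g$ and by visits from branches stolen from that kernel. In a run of consecutive accesses to $\beta$ by one processor, only the first write can be disruptive. Each visit and each usurpation starts $O(1)$ new runs. While $D_g$ is live, the visits to $\beta$ and the usurpations are due to two kinds of stolen forks of the kernel. Those in $D_g$ number at most $T_\infty(g)$, by Observation~\ref{obs}(iv). Those properly enclosing $g$ cause no usurpation in this period, and only $O(B)$ of them have a segment meeting $\beta$. So (b) contains $O(B+T_\infty(g))$ writes.

Now let a write by node $v$ interfere with a stretch of $\tau$. The node $v$ is outside $\tau$ and runs at the same time as $\tau$. So $v$ and $\tau$ lie in opposite branches of a fork $f$, and $f$ is stolen, by Observation~\ref{obs}(ii). There are three cases.

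If the write is to data, its block is a shared block of $f$, so it is in $U_f$.

If it is to the stack on which $\tau$ runs, then it is part of a visit, since the stretch is the current activity of that kernel. The visit comes from the right branch of $f$, and so the write is in $U_f$.

Otherwise the write is to an older stack, which $\tau$ accesses in a visit to the segment of a stolen fork $g$. Then $\tau$ lies in the right branch of $g$, and the write is in $U_g$.
\end{proof}

For a fork $f$, let $\tau_f$ denote its left branch.

\begin{lemma}\label{lem:Lambda}
Assume Properties~\ref{p:race} and~\ref{p:share}. In every execution,
\[
\Lambda=O\Big(T_\infty(s+bB\Delta)+\sum_{\text{light }f\in\pi}\big(w(\tau_f)+b\,q(\tau_f)\big)\Big).
\]
\end{lemma}
\begin{proof}
The transits take time at most $sT_\infty$. The rest of $\Lambda$ consists of stretches of the single nodes of $\pi$ and, by Observation~\ref{obs}(ii), stretches of $\tau_f$ for light forks $f$ on $\pi$. These occupy disjoint periods, so a write interferes with at most one of them. A fork enclosing one of these tasks lies on $\pi$. By Lemma~\ref{lem:charge}, the number of interfering writes is thus $O(B\sum_{g\in\pi}T_\infty(g))$.

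The forks of $\pi$ at any one nesting depth have constructs that follow one another in series, so their spans add up to at most $T_\infty$. Hence $\sum_{g\in\pi}T_\infty(g)\le\Delta T_\infty$. Now apply Lemma~\ref{lem:stretch}, noting that a single node has $w,q=O(1)$ and that $b\le s$.
\end{proof}

\begin{theorem}\label{thm:steals}
For a computation with Properties~\ref{p:race} and~\ref{p:share}, the expected total time spent on attempts is $O(pT_\infty(s+bB\Delta))$, and $\Ex[S]=O(pT_\infty(1+\frac bsB\Delta))$.
\end{theorem}
\begin{proof}
Make every fork heavy, so that $h\le T_\infty$ and $\Lambda=O(T_\infty(s+bB\Delta))$. Apply Lemma~\ref{lem:A} and the second claim of Theorem~\ref{thm:size}. Each successful attempt takes time $\Omega(s)$.
\end{proof}

\section{Analysis of In-Place Recursive Algorithms}\label{sec:rec}

\begin{definition}\label{def:class}
An \emph{in-place recursive algorithm} has integer constants $a>c\ge2$, with $\alpha=\log_2a$ and $\gamma=\log_2c$, and a constant $d$ with $1\le d<\alpha$. It is race free and satisfies the following conditions.

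1. Each call has an \emph{order}, a power of two. A call of order 1 is a single node. A call of order $m>1$ combines $a$ calls of order $m/2$ in a fixed series-parallel pattern, in which the largest number of calls on a path is $c$. The forks and joins of the pattern \emph{belong} to the call, and access only the stack.

2. The data read by a call of order $m$, and the data it writes, each form $O(1)$ intervals of addresses, of total length $O(m^d)$.

3. If a data block is ever written, then any set of pairwise parallel nodes accessing one of its words has size $O(1)$.
\end{definition}

Let the initial call have order $n\ge2$. There are $(n/m)^\alpha$ calls of order $m$, and a path meets at most $(n/m)^\gamma$ of them. Each has between $m^\alpha$ and $O(m^\alpha)$ nodes, and span $\Theta(m^\gamma)$. Also, $\Delta=O(\log n)$.

Property~\ref{p:share} holds automatically. A block written by one branch and accessed by the other contains a word that the first branch writes and, by race freedom, a word that it does not write. So the block contains an endpoint of one of $O(1)$ intervals.

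We will use the notation
\[
J=BM^{\alpha/d-1},\qquad \theta=\frac{\alpha-\gamma}{\alpha-d},\qquad \rho=s+\big(bB+(b/B)^\theta\big)\log n .
\]
A call of order $m$ touches $O(m^d/B+1)$ blocks, including those for its $O(\log m)$ words of stack. The largest calls that fit in the cache have $m^d=\Theta(M)$. Splitting a larger call into these shows that any call $\tau$ of order $m$ has
\begin{equation}\label{eq:q}
q(\tau)=O(m^\alpha/J+m^d/B+1).
\end{equation}
We assume that $b\le J$. This says that in a large sequential execution, the time for the misses does not dominate the time for the operations.

Let $N(m)$ denote the number of broken calls of order $m$.

\begin{lemma}\label{lem:profile}
If $b\le J$, then $\Ex[N(m)]=O\big(p(n/m)^\gamma+p\rho\,n^\gamma/m^\alpha\big)$.
\end{lemma}
\begin{proof}
Let the heavy forks be those belonging to calls of order greater than $m$. Then $h=O((n/m)^\gamma)$.

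For every $\mu\ge1$,
\[
(b/B)\mu^d\le\mu^\alpha+\big(b+(b/B)^\theta\big)\mu^\gamma .
\]
This is clear if $d\le\gamma$ or if $b/B\le\mu^{\alpha-d}$. Otherwise $\mu<(b/B)^{1/(\alpha-d)}$, and so $(b/B)\mu^{d-\gamma}\le(b/B)^\theta$.

By this inequality and~(\ref{eq:q}), a fork $f$ belonging to a call of order $\mu$ has
\[
w(\tau_f)+b\,q(\tau_f)=O\big(\mu^\alpha+(b+(b/B)^\theta)\mu^\gamma\big).
\]
There are $O((n/\mu)^\gamma)$ such forks on $\pi$. Summing over the powers of two $\mu\le m$ in Lemma~\ref{lem:Lambda} gives $\Lambda=O(n^\gamma m^{\alpha-\gamma}+\rho n^\gamma)$. Now apply Lemma~\ref{lem:A} and Theorem~\ref{thm:size} to the calls of order $m$, with $t=m^\alpha$.
\end{proof}

Partition $D$ into \emph{pieces}: the maximal unbroken calls, and the single forks and joins belonging to broken calls. Each piece is executed as one stretch. We call the sum of $q(\tau)$ over the pieces the \emph{cache miss cost}. Any memory cost in excess of this is the \emph{false sharing cost}.

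\begin{theorem}\label{thm:main}
Suppose that an in-place recursive algorithm is scheduled using RWS, and that $b\le J$. Its expected false sharing cost is $O(pB^2\rho\,n^\gamma)$. Its expected cache miss cost is
\[
O\Big(\frac{n^\alpha}{J}+\frac{n^dp^{1/\theta}}{B}+p\rho\,n^\gamma\Big),
\]
and the middle term can be omitted if $d\le\gamma$. If $C$ is the sum of these two bounds, its expected running time is $O((n^\alpha+bC)/p)$.
\end{theorem}
\begin{proof}
All sums over $m$ are over powers of two.

\emph{False sharing.} Pieces that run at the same time are parallel. So by condition~3, a write to a data block interferes with $O(B)$ pieces. A write to a stack block interferes with at most one piece of its kernel, and with at most one piece for each of the $O(B)$ open forks whose segments meet the block. Each stolen fork belongs to a broken call, and $O(1)$ forks belong to each call. By Lemmas~\ref{lem:stretch} and~\ref{lem:charge}, the false sharing cost is therefore
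\[
O\Big(B\sum_{g\text{ stolen}}|U_g|\Big)=O\Big(B^2\sum_m m^\gamma N(m)\Big).
\]
As $\gamma<\alpha$, Lemma~\ref{lem:profile} bounds the expectation by $O(B^2pn^\gamma(\log n+\rho))=O(pB^2\rho\,n^\gamma)$.

\emph{Cache misses.} Unless $D$ itself is a piece, each piece is one of the $O(1)$ immediate parts of a broken call. Since the pieces are disjoint, (\ref{eq:q}) bounds the cache miss cost by
\[
O\Big(\frac{n^\alpha}{J}+\frac{n^d}{B}+1+\sum_m N(m)\Big(\frac{m^d}{B}+1\Big)\Big).
\]
Use Lemma~\ref{lem:profile} together with $N(m)\le(n/m)^\alpha$. As $d<\alpha$, the expectation of the sum is
\[
O\Big(p\rho\,n^\gamma+\frac{n^d}{B}\sum_m\min\big\{(n/m)^{\alpha-d},\;p\,(n/m)^{\gamma-d}\big\}\Big).
\]
If $d>\gamma$, the summands decrease geometrically on both sides of $n/m=p^{1/(\alpha-\gamma)}$, where their value is $p^{1/\theta}$. If $d\le\gamma$, the second term is $O(pn^\gamma\log n)=O(p\rho\,n^\gamma)$, and this also absorbs $n^d/B$.

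\emph{Running time.} At every moment, each processor is operating, waiting on a miss, or making an attempt. By Theorem~\ref{thm:steals}, the attempts take expected total time $O(p\rho\,n^\gamma)$.
\end{proof}

\section{Runtimes for Two Algorithms}

\paragraph{Depth $n$ MM.}
This algorithm~\cite{FLPR99} adds the product $XY$ to $Z$. A call of order $m$ multiplies two $m\times m$ submatrices and adds the result to an $m\times m$ \emph{tile} of $Z$. It has two phases in sequence. Each phase uses a two-level fork tree to make four parallel calls of order $m/2$, one for each quadrant of the tile.

We store the matrices in the bit interleaved format, which lays out the four quadrants one after another, recursively. We assume that $Z$ shares no block with $X$ or $Y$. Then Definition~\ref{def:class} holds with $\alpha=3$, $\gamma=1$ and $d=2$, so that $\theta=2$ and $J=B\sqrt M$.

\begin{corollary}\label{cor:mm}
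If $b\le B\sqrt M$, then MM has expected memory cost
\[
O\Big(\frac{n^3}{B\sqrt M}+\frac{n^2\sqrt p}{B}+pB^2\rho\,n\Big),
\]
and $\Ex[N(m)]=O(pn/m)$ whenever $m^2\ge\rho$. If in addition $n\ge B^3\rho\sqrt p$, then the last term of the memory cost can be omitted, and the expected running time is $O(n^3/p)$.
\end{corollary}
\begin{proof}
The first two bounds are Theorem~\ref{thm:main} and Lemma~\ref{lem:profile}. If $n\ge B^3\rho\sqrt p$, then $pB^2\rho n\le n^2\sqrt p/B$. Also $b\,n^2\sqrt p/B\le n^3$, since $b\le\rho$.
\end{proof}

In this range, the memory cost is of the same order as the sequential cost as soon as $n^2\ge pM$, that is, as soon as a matrix fills the combined caches. The corresponding condition in~\cite{CR11}, for the variant with local arrays, is $n^2\ge pB^{1/2}M^{3/2}$. (That result assumes $s=\Theta(b)$ and $M\ge B^2$, but not $n\ge B^3\rho\sqrt p$.)

\paragraph{Edit distance and LCS length.}
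Here each cell $(i,j)$ of an $n\times n$ table depends on the cells $(i-1,j)$, $(i,j-1)$ and $(i-1,j-1)$. The standard recursion (see~\cite{ChR06}) computes the top left quadrant, then the two off-diagonal quadrants in parallel, and then the last quadrant. To run it in place, store cell $(i,j)$ in word $i-j$ of one array, which shares no block with the input strings.

Any two cells on the same or on adjacent diagonals are comparable coordinatewise, and so they are ordered in the dag. Hence the algorithm is race free, and at most three pairwise parallel cells access a word of the array. Definition~\ref{def:class} holds with $\alpha=2$, $\gamma=\log_23$ and $d=1$.

\begin{corollary}
If $b\le BM$, this algorithm has expected memory cost
\[
O\Big(\frac{n^2}{BM}+pB^2(s+bB\log n)\,n^{\log_23}\Big).
\]
\end{corollary}

Assuming the worst about the sizes of steals gives an overhead of $n\sqrt S/B$~\cite{FS06,CR17}. With the other parameters fixed, that grows as about $n^{1.79}$, whereas the overhead above grows as about $n^{1.58}\log n$.

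\section{A Lower Bound for Matrix Multiply}

We show that the term $n^2\sqrt p/B$ is really incurred. The idea is that a good schedule must make $\Omega(p^{3/2})$ steals of order about $n/\sqrt p$, and that a thief rarely lands on a tile that it has stolen before. The second point needs care, since the adversary could try to leave a thief with few queues to choose from.

Throughout this section we assume that $b\le B\sqrt M$, that $n\ge B^3\rho\sqrt p$, and that every attempt takes time $\Theta(s)$. Let $k$ be the power of two with $\sqrt p/2<k\le\sqrt p$. For constants $K$ and $K'$, which are powers of two chosen below, put
\[
m_1=\frac{Kn}{k},\qquad m_2=\frac{n}{Kk},\qquad m_3=\frac{m_2}{K'} .
\]
We may take $p$ to exceed any constant, for otherwise the $n^2/B$ misses needed to touch $Z$ already give the bound. Then $m_1\le n$. Also $m_3^2\ge\rho$, because $m_3\ge\rho/(KK')$ and $\rho\ge\log n\ge\frac12\log p$.

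Let $T$ be the running time. By Corollary~\ref{cor:mm} and Markov's inequality, there is a constant $C_0$, independent of $K$ and $K'$, for which the event
\[
\mathcal E:\qquad T\le C_0n^3/k^2,\qquad N(m_i)\le C_0k^2n/m_i\quad(i=2,3)
\]
has probability at least $1/2$. Choose $K\ge2\sqrt{C_0}$ and $K'\ge4C_0K^4$.

A branch is \emph{long} if it contains a call of order $m_3$. Its \emph{leading call} is the sequentially first such call, and its \emph{leading tile} is the tile of that call. A steal of a long branch is \emph{good} if the leading call is unbroken. In that case the thief executes the whole leading call before making another attempt, and so writes the whole leading tile.

\begin{lemma}\label{lem:good}
If $\mathcal E$ holds, there are at least $k^3/(4K^3)$ good steals.
\end{lemma}
\begin{proof}
Say that a call of order $m_1$ is \emph{split} if it contains a stolen fork belonging to a call of order greater than $m_2$. Inside an unsplit call, the calls of order $m_2$ run one after another, and each unbroken one takes time at least $m_2^3$. So if there are $u$ unsplit calls, their lifetimes add up to at least
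\[
u\,m_1^3-N(m_2)\,m_2^3\ \ge\ u\,m_1^3-C_0n^3/K^2 .
\]
Calls with the same tile are never live together. So the lifetimes of all calls of order $m_1$ add up to at most $(n/m_1)^2T\le C_0n^3/K^2$. It follows that $u\,m_1^3\le n^3/2$, and thus at least $k^3/(2K^3)$ calls are split.

From each split call, choose a stolen branch $\sigma$ containing a call of order $m_2$. These branches are disjoint. Within the first call of order $m_2$ in $\sigma$, consider the $K'^2$ calls of order $m_3$ that lie in the first phase at every level. The number of branches $\sigma$ for which all of these are broken is at most
\[
N(m_3)/K'^2\le C_0Kk^3/K'\le k^3/(4K^3).
\]

For each remaining $\sigma$, let $\kappa$ be an unbroken one among these calls. The path from the start of $\sigma$ to $\kappa$ consists of forks. If one of them is not stolen, take the first such fork, and replace $\kappa$ by the leading call of its left branch. This call is unbroken, by Observation~\ref{obs}(ii). Now the path to $\kappa$ turns right only at stolen forks. Let $\sigma'$ be the branch entered at its last right turn, or $\sigma'=\sigma$ if there is no right turn. Then $\sigma'\subseteq\sigma$ is stolen and has leading call $\kappa$, so its steal is good.
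\end{proof}

Let $R=\lceil C_0n^3/(k^2m_3^3)\rceil=O(k)$. If $\mathcal E$ holds, no processor makes more than $R$ good steals. A processor's \emph{list} holds the leading tiles of its first $R$ good steals so far. When it makes an attempt, the past determines its list, since each of its earlier leading calls has by then been either completed or broken. A steal of a long branch is a \emph{repeat} if the leading tile is on the thief's list.

\begin{lemma}\label{lem:repeat}
With probability $1-o(1)$ as $k\to\infty$, either $\mathcal E$ fails or only $O(k^{11/4})$ good steals are repeats.
\end{lemma}
\begin{proof}
Call a branch \emph{big} if it contains a call of order $m_3/2$. There are $O(k^3)$ big branches. Let $L=\lceil k^{3/2}\rceil$. An instant is \emph{crowded} if at least $L$ queues have a big branch on top.

\emph{Crowded instants.} The branches on top of different queues are parallel, so they write disjoint parts of $Z$. Hence, given the past, an attempt is a repeat with probability at most $R/(p-1)$. At a crowded instant it takes a big branch with probability at least $L/(p-1)$. Each big branch is taken at most once. So the expected number of repeats at crowded instants is at most $(R/L)\cdot O(k^3)=O(k^{5/2})$. By Markov's inequality, this number is at most $k^{11/4}$ with probability $1-o(1)$.

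\emph{Uncrowded instants.} Here we bound the number of all good steals. After a good steal, the thief executes $O(\log(n/m_3))=O(\log k)$ forks, ending with the first fork of the leading call. These forks access only the thief's new stack. Only visits from branches stolen at the same forks can interfere with them. So the transit and these forks take total time at most some $\delta=O(s\log k)$.

The last of these forks puts a big branch on the thief's queue. It stays there while the left branch runs, which takes time at least $m_3^3/4$. By Observation~\ref{obs}(i), the top of the queue is big throughout. Thus a good steal at time $x$ keeps a big branch on top of the thief's queue from time $x+\delta$ to time $x+m_3^3/4$.

Cut the time axis into periods of length $m_3^3/4$. If $\mathcal E$ holds, there are $O(k)$ periods. The good steals in one period are made by different processors. So from time $\delta$ after the $L$th of them until the end of the period, every instant is crowded. It remains to bound the good steals made at uncrowded instants within time $\delta$ after that $L$th steal.

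In time $\delta$ there are at most $p'=O(p\log k)$ attempts, as each takes time $\Theta(s)$. Given the past, an attempt takes a big branch at an uncrowded instant with probability less than $L/(p-1)$. Fix $j$, and consider the $p'$ attempts that follow the $j$th steal of a big branch. By a Chernoff bound, with probability at least $1-2^{-L}$, only $O(L\log k)$ of them take a big branch at an uncrowded instant. With probability $1-o(1)$, this holds for all $O(k^3)$ values of $j$. Then each period has $O(L\log k)$ good steals at uncrowded instants, which is $O(k^{5/2}\log k)$ in all.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $b\le B\sqrt M$, that $n\ge B^3\rho\sqrt p$, and that every attempt is atomic and takes time $\Theta(s)$. Then, against every adversary, both the expected number of misses and the expected memory cost of MM under RWS are
\[
\Theta\Big(\frac{n^3}{B\sqrt M}+\frac{n^2\sqrt p}{B}\Big).
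\]
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:mm}.

By Lemmas~\ref{lem:good} and~\ref{lem:repeat}, with probability $1/2-o(1)$, the event $\mathcal E$ holds and there are $\Omega(k^3)$ good steals that are not repeats. Those made by any one processor have distinct leading tiles. So the number of distinct words of $Z$ that a processor writes, summed over the processors, is $\Omega(k^3m_3^2)=\Omega(n^2\sqrt p)$. The first access by a processor to a block is a miss. This gives $\Omega(n^2\sqrt p/B)$ misses, however large the caches are.

The other term holds for every schedule, by the argument of~\cite{HK81,ITT04}, which we recall. By the Loomis--Whitney inequality, a set of scalar multiplications that touches at most $x$ words of each matrix has at most $x^{3/2}$ members. Consider a processor with $y$ misses. If $y\le M/B$, it touches at most $yB\le M$ words. Otherwise its execution divides into $O(yB/M)$ parts, each touching at most $2M$ words. In both cases it performs $O(yB\sqrt M)$ of the $n^3$ multiplications. Summing over the processors gives $\Omega(n^3/(B\sqrt M))$ misses.
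\end{proof}

\end{document}
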